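# Identifying Monetary Policy Effects at All Horizons from the Zero Lower Bound and the Forward Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating a new monetary policy rule requires the causal effect of news about the interest rate at every horizon. I show that the zero lower bound (ZLB) identifies all of these effects from the joint distribution of outcomes and expected interest rates, without instruments, exclusion restrictions or a parametric model. The economy has rational expectations and is linear apart from the bound. It may have infinitely many leads and lags and any finite number of unobserved Gaussian shocks. The conditions are short memory, a monotonicity condition that ensures coherency, and a dominant persistent shock that moves the unconstrained rate in one direction at all horizons. When asset purchases operate at the bound, the identified effects are net of purchases. If there is also a transitory policy shock, the expected shortfall of the shadow rate is identified up to scale, and the sharp identified set for the gross effects is described by an equation with one unknown scalar. If the persistent shock is observed, the net effects are identified without Gaussianity or data on expectations.

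## 1. Introduction

When agents look ahead, monetary policy is not a single treatment. A change in today's interest rate, an announcement about next year's and an announcement about the rate in five years are different interventions. McKay and Wolf (2023) show that, in linear economies, the responses to all such announcements determine the consequences of any policy rule, in a way that is robust to the Lucas (1976) critique. The difficulty is that each identified policy shock reveals the response to only one path of the interest rate. Caravello, McKay and Wolf (2025) therefore use structural models to extrapolate to the remaining paths.

Mavroeidis (2021) showed that the ZLB can take the place of an instrument. In a Gaussian structural vector autoregression (SVAR) of finite order, the kink at the bound identifies the response to one unanticipated policy shock, up to a scalar that reflects unconventional policy. In this paper, I show that the bound can take the place of infinitely many instruments, and so identify the response to every path.

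The argument rests on the duration of spells away from the bound. In a linear economy, a larger shock produces the same interest rate path on a larger scale. With a bound, a larger expansionary shock also postpones the date at which the constraint may bind again. In effect, it suspends the ZLB for a number of periods that grows with its size. I show that these suspensions, together with the way forecasts roll forward in time, generate a dense set of interest rate paths. One persistent shock is enough, and it need not be a policy shock.

The main result, Proposition 3, turns this into identification when no shock is observed. The data are the outcome and the expected path of the policy rate, which I call the forward curve. Agents may know more about the outcome than the econometrician does, and every shock may affect it directly. The result requires short memory, a monotone equilibrium, and Gaussian shocks, one of which has a one-signed effect on the unconstrained rate that decays no faster than the others. Proposition 4 adds an unobserved transitory policy shock, identifies the expected shortfall of the shadow rate up to scale, and gives the sharp identified set under quantitative easing (QE). Proposition 5 treats the case in which the persistent shock is observed and has unbounded support. It dispenses with Gaussianity and the forward curve, weakens monotonicity, and delivers linear moment conditions. Each result holds at every parameter value that meets its conditions.

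The closest work on identification is Mavroeidis (2021), together with Aruoba, Mlikota, Schorfheide and Villalvazo (2022) and Duffy and Mavroeidis (2026). The last of these identifies nonlinear SVARs in observed variables up to an orthogonal matrix. These papers concern systems of finite order under a given policy regime. Manuel and Wolf (2026) show that interacting shocks with changes in the policy rule, as in Hack, Istrefi and Meier (2023), recovers a slice of the space of policy effects. Here the rule never changes and the whole space is recovered. The representation of the bound by anticipated policy shocks follows Holden (2023) and Hebden and Winkler (2021), who use it to solve models and compute counterfactuals when the policy effects are known.

Two limitations should be kept in mind. First, the private sector is linear, as it is in McKay and Wolf (2023). Second, the proofs use large shocks, in the manner of identification at infinity (Chamberlain, 1986). The results concern population distributions, and I make no claim about rates of estimation.

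Section 2 introduces the objects of interest in a small model. Section 3 presents the general model and the identification results. Section 4 applies them to counterfactual rules. Proofs are in the Appendix.

## 2. A forward-looking example

Let output $y_t$ and the interest rate $r_t$ satisfy

$$
y_t=\delta E_ty_{t+1}-\sigma(r_t-r^n)+x_t,\qquad x_t=\rho x_{t-1}+\varepsilon_{1t},
$$

$$
r_t=\max(r_t^*,0),\qquad r_t^*=r^n+\gamma y_t+\sigma_2\varepsilon_{2t},
$$

where $\delta,\rho\in(0,1)$, $\sigma,\gamma,\sigma_2>0$, and the shocks are independent standard Normal. Call $w_t:=r_t-r_t^*$ the *wedge*. It is the shortfall of the shadow rate $r_t^*$ below zero, and it enters the rule like a policy shock.

For any process $x$, define the news about its path by

$$
N_tx:=\big(E_tx_{t+h}-E_{t-1}x_{t+h}\big)_{h\ge0}.
$$

Let $S$ be the shift $(Sa)_h=a_{h+1}$ on the space $\ell^2$ of square-summable sequences, and let $e_0,e_1,\dots$ be the unit vectors. The output equation gives

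$$
N_ty=(I-\delta S)^{-1}N_tx+\Theta N_tr,\qquad \Theta=-\sigma(I-\delta S)^{-1}.
$$

The entry $\Theta_{jh}$ is the effect on output in $j$ periods of news about the rate in $h$ periods, holding the rest of the path fixed. Column zero describes surprises, and the other columns describe forward guidance.

Substituting into the rule yields

$$
N_tr=v\varepsilon_{1t}+\sigma_2Me_0\,\varepsilon_{2t}+MN_tw,\qquad M=(I-\gamma\Theta)^{-1},\qquad v_h=\frac{\gamma\rho^h}{1+\gamma\sigma-\delta\rho}.
$$

Suppose that the econometrician does not know the form of either equation. Without the bound, $N_tr$ lies in a two-dimensional space, and in neither direction can the effect of policy be told apart from a direct effect of the shock. All additional information must come from the term $MN_tw$. This term has no closed form, because the wedge depends on expectations of future wedges.

## 3. The general model

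Let $\varepsilon_t\in\mathbb R^m$ be i.i.d. with mean zero and identity covariance, where $m$ is finite and unknown. Agents observe the history of $\varepsilon_t$, and $E_t$ conditions on it. A *stationary process* is a fixed square-integrable function of that history, so that $E\|N_tx\|^2=\operatorname{var}(x_t)$. The model consists of stationary processes $(y_t,r_t,w_t)$ such that

$$
r_t\ge0,\qquad w_t\ge0,\qquad r_tw_t=0, \tag{1}
$$

$$
N_tr=\psi\varepsilon_t+MN_tw, \tag{2}
$$

$$
N_ty=\Psi\varepsilon_t+\Theta N_tr. \tag{3}
$$

Here $\psi,\Psi:\mathbb R^m\to\ell^2$ are linear, and $M,\Theta$ are bounded operators on $\ell^2$. The means, including $\bar r:=Er_t$ and $\bar w:=Ew_t$, are unrestricted. I take $y_t$ to be scalar, since several outcomes can be treated one at a time.

Equation (3) is the private sector in sequence-space form (Auclert, Bardóczy, Rognlie and Straub, 2021). Nothing further is assumed about $\Psi$ or $\Theta$. Equation (2) results from substituting the private sector into a linear rule for $r_t^*=r_t-w_t$ and solving for $r$. The rule may involve lags and forecasts of any variable, including the shadow rate. Row $\psi_h$ of $\psi$ is the response of the rate at horizon $h$ in the absence of the bound.

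**Assumption 1 (short memory).** $\sum_h(1+h)|\psi_h|^2<\infty$, and $\mu:=\sum_{i\in\mathbb Z}(1+|i|)\mu_i<\infty$, where $\mu_i:=\sup_{j-h=i}|M_{jh}|$.

### 3.1 Coherency

Given a filtration indexed by $t\ge0$, set $E_{-1}:=0$. Let $\mathcal H$ be the space of adapted processes with $\|u\|^2:=\sum_tEu_t^2<\infty$. The effect of a wedge process $u$ on the rate is

$$
(\mathbf Mu)_t:=\sum_{s=0}^t(MN_su)_{t-s}.
$$

**Assumption 2 (coherency).** There is a constant $L$ such that, for every filtration and all $u,d\in\mathcal H$,

$$
u_t\big((\mathbf Mu)_t+d_t\big)\le0\ \text{ a.s. for all }t\quad\Longrightarrow\quad\|u\|\le L\|d\|.
$$

This is a dynamic form of the sign condition behind coherency in piecewise linear systems (Gouriéroux, Laffont and Monfort, 1980). It implies that a disturbance $d$ to the rate changes the equilibrium wedge by at most $L\|d\|$.

A *structure* is a specification of (1)–(3) that satisfies Assumptions 1 and 2. It is *monotone* if $\langle a,Ma\rangle\ge c\|a\|^2$ for some $c>0$ and all $a\in\ell^2$.

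**Proposition 1.** *Let Assumption 1 hold and let $M$ be monotone. Then Assumption 2 holds. For any $r^\circ\in\mathbb R$ and $m_0>0$, exactly one stationary pair $(r,w)$ satisfies (1), (2) and $\bar r=r^\circ+m_0\bar w$.*

*Remarks.* 1. In the static model of Mavroeidis (2021, Section 2), $M=\frac{1-\gamma\beta^*}{1-\gamma\beta}I$ and $\Theta=\widetilde\beta I$, in the notation of that paper. Monotonicity is then exactly its coherency condition.

2. A rule $N_tr^*=\Gamma N_ty$ gives $M=(I-\Gamma\Theta)^{-1}$. This is monotone if $\|\Gamma\Theta\|<1$, or if $\langle a,\Gamma\Theta a\rangle\le0$ for all $a$, as in Section 2. The targeting rule for a quadratic loss under commitment is $N_tw=\alpha N_tr+\Theta^\top N_ty$, where $\alpha>0$ and $w$ is the multiplier on the bound. It gives $M=(\alpha I+\Theta^\top\Theta)^{-1}$, which is monotone for every bounded $\Theta$.

3. Assumption 2 excludes the textbook New Keynesian model with an active Taylor rule. Ascari and Mavroeidis (2022) and Holden (2023) study the failures of existence and uniqueness in that model.

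### 3.2 Identification

Write $z_t$ for the first element of $\varepsilon_t$, $\mathcal Z_t$ for the information in its history, and $v$ for the first column of $\psi$.

**Assumption 3 (a persistent shock).** The shock $z_t$ is unbounded above and independent of the other elements of $\varepsilon_t$. Moreover, $E|\varepsilon_t|^4<\infty$, $\bar w>0$, and for some $A<\infty$ and $\rho\in(0,1)$,

$$
0<v_{h+k}\le A\rho^kv_h\qquad\text{for all }h,k\ge0. \tag{4}
$$

Condition (4) allows hump-shaped responses and imposes no lower bound on $\rho$.

#### 3.2.1 The rank condition

Let $p_t:=(E_tw_{t+1+h}-\bar w)_{h\ge0}$ be the expected path of future wedges. It lies in $\ell^2$ by Lemma 2 in the Appendix. The following result says that it obeys no linear restriction at all.

**Proposition 2.** *Let Assumptions 1–3 hold and let $a\in\ell^2$. If $E(\langle a,p_t\rangle\mid\mathcal Z_t)$ is a.s. constant, then $a=0$. In particular, $a=0$ if $\langle a,p_t\rangle$ is a.s. constant.*

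Thus even an economy with a single shock generates expected wedges in a dense set of directions. The wedge is unobserved, however, and it is driven by the same shocks as the outcome. The next result overcomes both problems.

#### 3.2.2 Identification without observed shocks

The data are $y_t$ and the forward curve $f_t:=(E_tr_{t+h})_{h\ge0}$. The curve may come from surveys or from futures net of risk premia. It can also be computed from the distribution of the data whenever the observed history forecasts the rate as well as agents do.

**Assumption 4.** The shocks are Gaussian, and $|\psi_h|\le Av_h$ for all $h$.

Gaussian shocks can be rotated, so it suffices that some unknown linear combination of them plays the role of $z_t$.

**Proposition 3.** *Let a monotone structure satisfy Assumptions 3 and 4. Every monotone structure that generates the same distribution of $\{y_t,f_t\}$ has the same $\Theta$.*

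The competing structure need not satisfy Assumptions 3 and 4. It may have a different number of shocks, with a different distribution.

The proof uses the fact that the economy is nearly linear after a large expansionary shock. The upper tail of next period's forward curve therefore reveals where the curve would have been centered if no wedge had been expected. Comparing this location with the actual forecast isolates the part of the forecast that is due to the bound.

*Remarks.* 1. The bound is essential. If $w\equiv0$, then $(\Psi-D\psi,\Theta+D)$ fits the data for every bounded $D$.

2. Persistence cannot be dropped. If $M=I$ and $\psi_h=0$ for $h>H$, there is never any news about the rate beyond horizon $H$, and the corresponding columns of $\Theta$ are arbitrary.

3. The forward curve cannot be replaced by $r_t$ alone. Let $r_t^*$ be an exogenous Gaussian AR(1) process and let $y_t=E_{t-1}r_t$, so that $\Theta=\operatorname{diag}(0,1,1,\dots)$. The same data on $(y_t,r_t)$ arise if agents learn each shock one period earlier and $y_t=E_{t-2}r_t$. In that case $\Theta=\operatorname{diag}(0,0,1,\dots)$.

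#### 3.2.3 Partial identification with unconventional policy

Forward guidance is already part of the model. To allow for QE, I follow Mavroeidis (2021) and let the private sector respond to the effective stance $(1-\lambda)r_t+\lambda r_t^*$:

$$
N_ty=\Psi_0\varepsilon_t+BN_t(r-\lambda w),\qquad\lambda\in[0,1]. \tag{5}
$$

Here $B$ is a bounded operator that gives the gross effect of policy, and $\lambda$ is the efficacy of QE. Since $M$ is invertible by Lemma 1, equations (2) and (5) imply (3) with

$$
\Theta=B(I-\lambda M^{-1}).
$$

Proposition 3 identifies this net effect, which equals $B$ when $\lambda=0$. To go further we need to know $M$.

**Assumption 5 (a transitory policy shock).** $Me_0$ belongs to the range of $\psi$.

This says that some combination of shocks moves the unconstrained rate as a one-period deviation from the rule would. The shock may be unobserved and arbitrarily small. The example of Section 2 is monotone and satisfies Assumptions 1–5.

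**Proposition 4.** *Let a monotone structure satisfy Assumptions 3–5. Let primes denote another monotone structure with the same distribution of $\{y_t,f_t\}$.*

*(i) There is a $\kappa>0$ such that $M'=M/\kappa$ and, as functions of $f_t$, $E'_tw'_{t+h}=\kappa E_tw_{t+h}$ for all $h\ge1$. Moreover, $\psi'\varepsilon_t'$ and $\psi\varepsilon_t$ have the same distribution.*

*(ii) Among monotone structures of the form (5), the sharp identified set for $B$ is*

$$
\big\{B\text{ bounded}:\ B(I-\xi M^{-1})=\Theta\ \text{ for some }\xi\ge0\big\}. \tag{6}
$$

*Remarks.* 1. The set (6) does not depend on the scale of $M$. Each $\xi$ outside the spectrum of $M$ gives the single operator $B=\Theta(I-\xi M^{-1})^{-1}$.

2. As in Mavroeidis (2021), $\xi$ is the product of the efficacy of QE and the unidentified scale of the shadow rate. Allowing infinitely many leads and lags adds no further unknown to this equation. I impose no exclusion restriction on the policy shock, so the bounds derived in that paper have no counterpart here.

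### 3.3 Identification with an observed shock

Suppose now that $z_t$ is observed. It could be a fiscal or productivity shock, with arbitrary direct effects on $y$. Consider the instruments

$$
Z_t=\varphi_1(z_t)\,\varphi_2(z_{t-1},z_{t-2},\dots), \tag{7}
$$

where $\varphi_1$ and $\varphi_2$ are bounded and each has mean zero.

**Proposition 5.** *In any model (3) in which $z_t$ is a function of $\varepsilon_t$, every instrument (7) satisfies*

$$
E(Z_ty_{t+j})=\sum_{h\ge0}\Theta_{jh}E(Z_tr_{t+h}),\qquad j\ge0. \tag{8}
$$

*Under Assumptions 1–3, the vectors $(E(Z_tr_{t+h}))_{h\ge0}$ span a dense subspace of $\ell^2$. Hence $\Theta$ is the only bounded solution of (8), and it is identified by the distribution of $\{y_t,r_t,z_t\}$.*

Equation (8) is an instrumental variables regression of the outcome on the current and future values of the rate. Centering $\varphi_2$ removes the direct effect of the shock, so each instrument acts as a synthetic policy announcement. For any finite-dimensional linear specification of a row of $\Theta$, finitely many of these instruments satisfy the usual rank condition. Estimating an unrestricted row is an ill-posed problem and requires regularization.

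## 4. Counterfactual policy rules

Suppose that $\lambda=0$ and that the private-sector equation (3) is invariant to the rule. To determine levels, suppose also that the long-run multiplier $\theta=\lim_j\sum_h\Theta_{jh}$ exists and that $Ey_t-\theta Er_t$ is invariant. A *counterfactual equilibrium* is a stationary pair $(y,r)$, driven by the history of $\Psi\varepsilon_t$, that satisfies these relations and a new rule. The rule may be any relation among $y$, $r$, their lags and their forecasts.

**Corollary.** *In this setting, let the conditions of Proposition 3 hold, and let forecasts of $y$ also be observed. Then the set of counterfactual equilibria is identified for every rule, linear or nonlinear.*

Indeed, Proposition 3 gives $\Theta$ and hence $\theta$. Equation (3) then gives $\Psi\varepsilon_t=N_ty-\Theta N_tr$ at each date. These objects and the observed means are all that enter the equilibrium conditions. The corollary covers, for example, a different lower bound or a rule that makes up for past shortfalls. The individual shocks need not be identified.

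## 5. Conclusion

In a linear economy, the number of interest rate paths about which the data are informative is limited by the number of shocks. An occasionally binding bound removes that limit, provided the economy is coherent and has a persistent shock of the kind described above. Under the conditions of Proposition 3, outcomes and the forward curve identify the effect of policy at every horizon, net of QE, although no shock is observed and the rule never changes. How much of this information can be recovered in samples of realistic length remains open.

## Appendix: Proofs

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $\iota$ for the sequence of ones, and $1_H:=e_0+\dots+e_H$. A process $u$ is *bounded* if $\sup_t\|u_t\|_2<\infty$. Its truncations are $u^{\le H}$ and $u^{>H}$. Constants $C$ may change from line to line. I repeatedly use the fact that two pairs satisfying (1) obey

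$$
(w_t-\tilde w_t)(r_t-\tilde r_t)=-w_t\tilde r_t-\tilde w_tr_t\le0. \tag{9}
$$

### A.1 Preliminary results

Lemmas 1–3 use only Assumptions 1 and 2.

**Lemma 1.** *(a) $\|\mathbf Mu\|\le\mu\|u\|$. For bounded $u$, both $(\mathbf Mu^{>H})^{\le H}$ and $(\mathbf Mu^{\le H})^{>H}$ have norm at most $\mu\sup_t\|u_t\|_2$. (b) The implication in Assumption 2 holds for all bounded $u$ and all $d\in\mathcal H$. (c) $M$ is invertible.*

*Proof.* (a) We have

$$
(\mathbf Mu)_t=\sum_k\sum_{s\le\min(t,k)}M_{t-s,k-s}(E_s-E_{s-1})u_k.
$$

For fixed $k$, the terms are orthogonal and their coefficients are at most $\mu_{t-k}$ in absolute value. Thus $\|(\mathbf Mu)_t\|_2\le\sum_k\mu_{t-k}\|u_k\|_2$, and Young's inequality gives the first claim. The second follows because at most $|i|$ pairs with $t-k=i$ lie on opposite sides of the cutoff.

(b) Apply Assumption 2 to $u^{\le H}$ and $(d+\mathbf Mu^{>H})^{\le H}$. By (a), $\|u^{\le H}\|$ is bounded uniformly in $H$. So $u\in\mathcal H$, and Assumption 2 applies to $u$.

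(c) Take $u$ deterministic and $d=-(M+\tau I)u$ with $\tau\ge0$. Assumption 2 gives $\|u\|\le L\|(M+\tau I)u\|$. The operator $M+\tau I$ is invertible for large $\tau$. By a Neumann series, invertibility extends down to $\tau=0$ in steps of length at most $1/(2L)$. ∎

Let $\bar q:=\bar r\iota-\bar wM\iota$, which is a bounded sequence, and let $g_t:=\sum_{s=1}^t\psi_{t-s}\varepsilon_s$. Call a deterministic $q\in\bar q+\ell^2$ *admissible* if there is a pair $(r^q,w^q)$ on $t\ge0$, adapted to $\varepsilon_1,\varepsilon_2,\dots$, with $w^q$ bounded, that satisfies (1) and

$$
r^q=q+g+\mathbf Mw^q. \tag{10}
$$

The pair is unique by (9) and Lemma 1(b). Define $R(q):=(Er^q_h)_h$ and $W(q):=(Ew_h^q)_h$, so that $R(q)=q+MW(q)$. For the stationary equilibrium, define

$$
\omega_t:=(E_tw_{t+h})_h,\qquad Q_t:=f_t-M\omega_t,\qquad X_t:=Sf_t-MS\omega_t,\qquad n_t:=\psi\varepsilon_t.
$$

Equation (2) says that $Q_t=X_{t-1}+n_t$.

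**Lemma 2.** *$E\|\omega_t-\bar w\iota\|^2$ and $E\|f_t-\bar r\iota\|^2$ are finite. Almost surely, $Q_t$ is admissible, $f_t=R(Q_t)$ and $\omega_t=W(Q_t)$.*

*Proof.* Summing the news in (2) from any starting date gives (10), with $q$ replaced by the value of $Q$ at that date.

Replace $\varepsilon_{-k},\dots,\varepsilon_0$ by independent copies, and let $\Delta$ denote the resulting changes. Starting at date $-k-1$ in the joint filtration, we have $\Delta r=\Delta g+\mathbf M\Delta w$. Put

$$
u=(\Delta w)^{\ge0},\qquad d=\big(\Delta g+\mathbf M(\Delta w)^{<0}\big)^{\ge0}.
$$

By Lemma 1(a), $\|d\|\le(2\sum_h(1+h)|\psi_h|^2)^{1/2}+2\mu\|w_0\|_2$. By (9) and Lemma 1(b), $\|u\|\le L\|d\|$, and so $\|(\Delta r)^{\ge0}\|\le(1+\mu L)\|d\|$. These bounds do not depend on $k$.

As $k\to\infty$, the modified variables converge in $L^2$ at each date to those, $(\tilde r,\tilde w)$, obtained by replacing all shocks up to date 0. Fatou's lemma gives $\sum_{t\ge0}E(w_t-\tilde w_t)^2<\infty$, and similarly for $r$. Since $(\tilde r,\tilde w)$ is independent of the original history at date 0, Jensen's inequality proves the first claim. Also,

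$$
\sup_{t\ge0}E_0w_t^2\le2Ew_0^2+2E_0\sum_{t\ge0}(w_t-\tilde w_t)^2<\infty\quad\text{a.s.}
$$

Conditioning on the history at date 0 proves the remaining claims. ∎

**Lemma 3.** *For admissible $q$, the variances of $r_h^q$ and $w_h^q$ are at most $Ch$, uniformly in $q$. For admissible $q$ and $\tilde q$,*

$$
\|W(q)-W(\tilde q)\|^2\le\|w^q-w^{\tilde q}\|^2\le L^2\sum_h(q_h-\tilde q_h)^2\pi_h,
$$

*where $\pi_h:=\min\{1,\ C(1+h)/\min(R_h(q),R_h(\tilde q))^2\}$. In particular, $W$ and $R$ are Lipschitz.*

*Proof.* Replace $\varepsilon_1,\dots,\varepsilon_h$ by independent copies. Then $\|\Delta g\|^2=2h\sum_j|\psi_j|^2$. By (9) and Lemma 1, $\|\Delta w\|$ and $\|\Delta r\|$ are at most $C\|\Delta g\|$. Since $E(\Delta r_h)^2=2\operatorname{var}(r_h^q)$, and similarly for $w$, the first claim follows.

Next let $u=w^q-w^{\tilde q}$ and $d_h=(q_h-\tilde q_h)1\{u_h\ne0\}$. Then $u_h(\mathbf Mu+d)_h=u_h(r_h^q-r_h^{\tilde q})\le0$, so $\|u\|\le L\|d\|$. The event $u_h\ne0$ requires $r_h^q=0$ or $r_h^{\tilde q}=0$. By Chebyshev's inequality, its probability is at most $\pi_h$. ∎

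The next lemma makes precise the statement that a large shock suspends the bound. What matters is that the error does not grow with the length $H$ of the suspension.

**Lemma 4.** *Let $E|\varepsilon_t|^4<\infty$ and let $v$ be any sequence satisfying (4). Take $s_0\ge1/v_0$ and $H=\max\{h:s_0v_h\ge1\}$. If $q=\bar q+x+sv$ is admissible and $s\in[s_0,2s_0]$, then*

$$
\|W(q)-\bar w(\iota-1_H)\|\le C(1+\|x\|),\qquad R_h(q)\ge sv_h-C(1+\|x\|),
$$

*where $C$ does not depend on $s_0$, $s$, $x$ or $h$.*

*Proof.* By Lemma 2, we can fix an admissible $q^\circ$ with $W(q^\circ)-\bar w\iota\in\ell^2$. Let $(r^\circ,w^\circ)$ be its solution. Set $\hat w=(w^\circ)^{>H}$. Set $\hat r_t=\max(q_t+g_t,0)$ for $t\le H$ and $\hat r_t=r_t^\circ$ for $t>H$. This pair satisfies (1), and $r^q-\hat r=\mathbf M(w^q-\hat w)+d$, where

$$
d_t=\begin{cases}\min(q_t+g_t,0)+\big(\mathbf M(w^\circ)^{>H}\big)_t,&t\le H,\\[2pt] q_t-q_t^\circ-\big(\mathbf M(w^\circ)^{\le H}\big)_t,&t>H.\end{cases}
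$$

The terms involving $\mathbf M$ have norm at most $C$ by Lemma 1(a). For $t>H$, (4) gives $sv_t\le2A\rho^{t-H-1}$, so $\|(q-q^\circ)^{>H}\|\le C+\|x\|$. For $t\le H$, it gives $sv_t\ge\rho^{t-H}/A$, so

$$
E\min(sv_t+\bar q_t+g_t,0)^2\le\frac{E(\bar q_t+g_t)^4}{(sv_t)^2}\le C\rho^{2(H-t)}.
$$

Including $x_t$ changes the minimum by at most $|x_t|$. Thus $\|d\|\le C(1+\|x\|)$.

By (9) and Lemma 1(b), $\|w^q-\hat w\|\le L\|d\|$. Taking expectations gives the first bound. The second follows from $R=q+MW$, because $|(MW)_h|\le\mu\sup_k|W_k|$. ∎

**Lemma 5.** *Suppose that the structure is monotone and that $E_tr_{t+h}>0$ a.s. for all $h\ge1$. Then $X_t$ and $p_t$ are a.s. functions of $f_t$. So is $Q_t$ on the event $r_t>0$.*

*Proof.* Let $R(q)=R(\tilde q)$, $u=w^q-w^{\tilde q}$ and $\Delta r=r^q-r^{\tilde q}$. Both processes are in $\mathcal H$, and $\Delta r$ has mean zero. Also, $N_s\Delta r=MN_su$ for $s\ge1$. By (9) and the orthogonality of news,

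$$
0\ge\sum_tE(u_t\Delta r_t)=\sum_{s\ge1}E\langle N_su,MN_su\rangle\ge c\sum_{s\ge1}E\|N_su\|^2.
$$

So $u$ is deterministic and $\Delta r=0$. If $R_h(q)>0$, both wedges vanish at date $h$ on an event of positive probability, and therefore $u_h=0$.

Applying this to two copies of $Q_t$ that are conditionally independent given $f_t$ shows that $f_t$ determines $S\omega_t$, and determines $\omega_t$ when $r_t>0$. The claims follow from the definitions. ∎

### A.2 Proof of Proposition 1

By the orthogonality of news, $\sum_tE\,u_t(\mathbf Mu)_t=\sum_{s\ge0}E\langle N_su,MN_su\rangle\ge c\|u\|^2$. Summing the inequalities in Assumption 2 therefore gives $c\|u\|^2\le\|u\|\|d\|$.

For existence I use the contraction argument of Lions and Stampacchia (1967). Identify a stationary process with its value at date 0, and define

$$
Tx=m_0Ex_0+\sum_{j\ge0}(MN_{-j}x)_j.
$$

This operator is bounded on $L^2$, and

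$$
E(x_0\,Tx)=m_0(Ex_0)^2+E\langle N_0x,MN_0x\rangle\ge\min(m_0,c)\,Ex_0^2.
$$

Hence $\|I-\tau T\|<1$ for small $\tau>0$. Equation (2) and the condition on means say that $r_0=r^\circ+\sum_j\psi_j\varepsilon_{-j}+Tw$. Condition (1) says that $w_0=\max(w_0-\tau r_0,0)$. Together they define a contraction in $w$, which has a unique fixed point. ∎

### A.3 Proof of Proposition 2

Since $Ep_t=0$, we must show that the closed subspace

$$
\mathcal V:=\{a\in\ell^2:E(\langle a,p_t\rangle\mid\mathcal Z_t)=0\text{ a.s.}\}
$$

is trivial. Let $P$ be the orthogonal projection on $\mathcal V$ and let $U=S^\top$. Because $\langle Ua,p_t\rangle=E_t\langle a,p_{t+1}\rangle$, iterated expectations give $U\mathcal V\subset\mathcal V$.

*Step 1: $\|P1_H\|$ is bounded.* There are arbitrarily large $s_0$ for which the event $z_0\in[s_0,2s_0]$ has positive probability. Write $Q_0=\bar q+x+z_0v$, where $x$ is independent of $z_0$ and $E\|x\|<\infty$. Lemma 4 gives

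$$
\big\|E\big(p_0\mid z_0\in[s_0,2s_0]\big)+\bar w1_{H-1}\big\|\le C.
$$

The conditional mean is orthogonal to $\mathcal V$, and $\bar w>0$. Also, $H\to\infty$ as $s_0\to\infty$, because every $v_h$ is positive. Thus $\|P1_H\|\le C$ for arbitrarily large $H$. For $a\in\mathcal V$ we have $\langle a,1_{H-k}\rangle=\langle U^ka,1_H\rangle$, so the same bound holds for every $H$.

*Step 2: a contradiction.* This step uses the wandering vector construction of Beurling (1949) and Halmos (1961). Suppose that $\mathcal V\ne\{0\}$. The subspace $U\mathcal V$ is closed. It is a proper subspace of $\mathcal V$, because $U$ raises the smallest index at which an element of $\mathcal V$ is nonzero.

Take a unit vector $b\in\mathcal V$ orthogonal to $U\mathcal V$. The vectors $U^kb$ are orthonormal and belong to $\mathcal V$. By Bessel's inequality,

$$
\|Pe_h\|^2\ge\sum_{k=0}^hb_{h-k}^2\longrightarrow1,
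$$

so $\|Pe_h-e_h\|\to0$. For every fixed $k$, it follows that $\|P(1_{H+k}-1_H)\|\to\sqrt k$ as $H\to\infty$. For large $k$ this contradicts Step 1. ∎

### A.4 Proof of Proposition 3

Let primes denote the competing structure. Fix $j$, and let $a\in\ell^2$ be row $j$ of $\Theta-\Theta'$.

*Step 1: what the data reveal.* Lemma 4 and the unboundedness of $z_{t+1}$ give $E_tr_{t+1}>0$ a.s., and hence $E_tr_{t+h}>0$ for all $h\ge1$. This is a property of the data, so Lemma 5 applies to both structures.

Let $\mathcal G_t$ be generated by the history of $f_t$. Since $f_t=R(X_{t-1}+n_t)$, we have $\mathcal G_{t-1}\subset\mathcal G_t\subset\mathcal G_{t-1}\vee\sigma(n_t)$. As $n_t$ is independent of past shocks, $E_{t-1}y_{t+j}$ has the same expectation given $\mathcal G_t$ as given $\mathcal G_{t-1}$. By (3),

$$
E(y_{t+j}\mid\mathcal G_t)-E(y_{t+j}\mid\mathcal G_{t-1})=E(\chi(n_t)\mid\mathcal G_t)+\big(\Theta(f_t-Sf_{t-1})\big)_j, \tag{11}
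$$

where $\chi(n_t):=E(\Psi_j\varepsilon_t\mid n_t)$. On the event $r_t>0$, Lemma 5 shows that the first term on the right is $\chi(n_t)$. The same statements hold with primes, and the left side of (11) is common to both structures. By Gaussianity, $\chi$ is linear.

*Step 2: a coupling.* Write $o=(f_{t-1},f_{t-2},\dots)$, $f=f_t$ and $\bar f=Sf_{t-1}$. Drop the dates from $n_t,n'_t$ and from $X_{t-1},X'_{t-1},p_{t-1}$. The last three are functions of $o$.

The pair $(o,f)$ has the same distribution in both structures. We can therefore construct $(o,f,n,n')$ so that $(o,f,n)$ and $(o,f,n')$ have their distributions under the respective structures. Each of $n$ and $n'$ is independent of $o$. Writing $f_h$ for coordinate $h$ of $f$, we have almost surely

$$
f=R(X+n)=R'(X'+n'), \tag{12}
$$

$$
\chi(n)-\chi'(n')+\langle a,f-\bar f\rangle=0\quad\text{if }f_0>0. \tag{13}
$$

Draw a second copy $(\tilde o,\tilde f,\tilde n,n')$ that shares $n'$ and is conditionally independent of the first given $n'$. Then $\tilde o$ is independent of $(o,f,n,n')$, and symmetrically for $o$. In particular, $o$ and $\tilde o$ are independent, and given both, each of $n$ and $\tilde n$ is distributed as $\psi\varepsilon_t$.

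Fix $(o,\tilde o)$ outside a null set. Let $\Delta$ denote differences between the two copies.

*Step 3: in the tail, the coupling is a translation.* Give $\mathcal R:=\operatorname{range}\psi$ the inner product $\langle\cdot,\cdot\rangle_*$ that makes $n$ standard Normal. By Assumption 4, all vectors in some neighborhood of $v$ in $\mathcal R$ lie between $v/2$ and $3v/2$ coordinatewise. They therefore satisfy (4) with constant $3A$. Let $\eta$ be any such vector, rescaled so that $|\eta|_*=1$.

Consider the event $\{|n-s\eta|_*\le1\}$ as $s\to\infty$. The limits below are uniform on this event, outside a null set.

Lemma 4 gives $f_h\to\infty$ for each $h$. By (12),

$$
\Delta f=\Delta X'+M'\big(W'(X'+n')-W'(\tilde X'+n')\big).
$$

Lemma 3 first shows that $\|\Delta f\|$ is bounded, so $\tilde f_h\to\infty$ as well. The weights $\pi_h$ therefore tend to zero in both structures. Applying Lemma 3 again, with dominated convergence, gives $\Delta f\to\Delta X'$ in $\ell^2$.

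In the true structure, put $\Delta q=\Delta X+n-\tilde n$. This vector lies in the fixed finite-dimensional space spanned by $\Delta X$ and $\mathcal R$. On the unit sphere of that space, $\sum_hx_h^2\pi_h\to0$ uniformly. Lemma 3 thus gives $\Delta f=\Delta q+o(\|\Delta q\|)$. It follows that $\Delta q\to\Delta X'$, that is,

$$
n-\tilde n\longrightarrow d:=\Delta X'-\Delta X.
$$

In particular, $d\in\mathcal R$.

*Step 4: the translation is zero.* By Step 3,

$$
\Pr\big(|n-s\eta|_*\le1\big)\le\Pr\big(\langle\eta,\tilde n\rangle_*\ge s-1-\langle\eta,d\rangle_*-o(1)\big).
$$

The ball on the left contains the ball of radius $1/s$ centered at $(s-1+1/s)\eta$. Its log probability is therefore at least $-(s-1)^2/2-O(\log s)$. The log of the right side is at most $-(s-1-\langle\eta,d\rangle_*-o(1))^2/2$. Comparing terms of order $s$ gives $\langle\eta,d\rangle_*\ge0$.

Exchanging the two copies replaces $d$ by $-d$, so $\langle\eta,d\rangle_*=0$. The available directions $\eta$ span $\mathcal R$. Hence $d=0$, that is,

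$$
\Delta X=\Delta X'\quad\text{a.s.} \tag{14}
$$

*Step 5: conclusion.* For large $s$, both $f_0$ and $\tilde f_0$ are positive on the event of Step 3. Subtracting the two copies of (13) eliminates $\chi'(n')$ and gives

$$
\chi(n-\tilde n)+\langle a,\Delta f-\Delta\bar f\rangle=0.
$$

In the limit, $\langle a,\Delta X-\Delta\bar f\rangle=0$. By the definition of $X$, $\Delta X-\Delta\bar f=-M\Delta p$. So $\langle M^\top a,p\rangle$ is a.s. equal to an independent copy of itself, and is therefore constant. Proposition 2 gives $M^\top a=0$, and Lemma 1(c) gives $a=0$. ∎

### A.5 Proof of Proposition 4

Use the joint construction $(o,f,n,n')$ of Section A.4. On this space, $N_tw=M^{-1}(f-\bar f-n)$, and similarly with primes.

*Step 1: the wedges differ by a forward filter.* By (14), $X-X'$ is constant. Since $p_t$ and $p'_t$ have mean zero, $p'_t=Kp_t$ as functions of $f_t$, where $K:=M'^{-1}M$.

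Both structures satisfy $E(p_t\mid\mathcal G_{t-1})=Sp_{t-1}$, so $(KS-SK)p_{t-1}=0$ a.s. Applying Proposition 2 to each row gives $KS=SK$. Writing the first row of $K$ as $(\kappa,b)$, we obtain

$$
(Kx)_h=\kappa x_h+\langle b,S^{h+1}x\rangle.
$$

Thus $Me_0=\kappa M'e_0$, and $\kappa\ne0$.

Since $SN_tw=p_t-Sp_{t-1}$, we have $S(N_tw'-KN_tw)=0$. So $N_tw'-KN_tw=\zeta e_0$ for a random scalar $\zeta$. Both wedges vanish when $r_t>0$. Using this to evaluate coordinate zero gives

$$
n-n'=\zeta M'e_0,\qquad\zeta=\kappa\bar w-\bar w'-\langle b,p_t\rangle\ \text{ on }\{r_t>0\}. \tag{15}
$$

*Step 2: behavior along the policy shock.* Let $\tilde q$ and $q=\tilde q+\tau Me_0$ be admissible, with $\tau>0$. Put $u=w^q-w^{\tilde q}+\tau e_0$. Then $r^q-r^{\tilde q}=\mathbf Mu$. Monotonicity and (9) give

$$
c\|u\|^2\le\tau\big(R_0(q)-R_0(\tilde q)\big).
$$

So $R_0$ is nondecreasing in the direction $Me_0$. If $R_0(q)=R_0(\tilde q)$, then $u=0$, which implies $SW(q)=SW(\tilde q)$ and $W_0(\tilde q)\ge\tau$. Along such a line, therefore:

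- $R_0$ is strictly increasing where it is positive;
- $R_0$ is positive for all large $\tau$;
- $SW$ is constant where $R_0=0$.

The same holds for the competing structure in the direction $M'e_0$.

By Assumption 5, we can decompose $n=n_\perp+\tau Me_0$ orthogonally in $\mathcal R$. By (15), $n'=n_\perp+\tau'M'e_0$ with $\tau'=\kappa\tau-\zeta$. Each of the pairs $(n_\perp,\tau)$ and $(n_\perp,\tau')$ is independent of $o$.

Let $G$ and $G'$ be the distribution functions of $\tau$ and $\tau'$ given $n_\perp$. On $\{r_t>0\}$, both $G(\tau)$ and $G'(\tau')$ equal the distribution function of $r_t$ given $(o,n_\perp)$, evaluated at $r_t$. Hence $\tau'=G'^{-1}(G(\tau))$ a.s. on that event, where $G'^{-1}$ is the quantile function. By (15), there is a function $\Lambda$, not depending on $o$, such that

$$
\langle b,p_t\rangle=\Lambda(n)\quad\text{on }\{r_t>0\}.
$$

*Step 3: the filter is a scalar.* By Lemma 4, outside any null set we can choose a sequence of histories along which $\bar f_h\to\infty$ for every $h$. Since $R$ is Lipschitz and $\bar f$ is the conditional mean of $f$, we have $R_h(X+n)\to\infty$ along this sequence for fixed $n$. For almost every pair of independent draws $n,\hat n$, Lemma 3 then gives

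$$
\Lambda(n)-\Lambda(\hat n)=\lim\big\langle b,S\big(W(X+n)-W(X+\hat n)\big)\big\rangle=0.
$$

So $\langle b,p_t\rangle$ is constant on $\{r_t>0\}$.

For almost every $(o,n_\perp)$, almost every real $\tau$ gives an admissible state. By Step 2, $\langle b,p_t\rangle$ is also constant in $\tau$ on the half-line where $r_t=0$. It is Lipschitz in $\tau$, so the two constants agree. Proposition 2 now gives $b=0$. Hence $K=\kappa I$ and $M'=M/\kappa$. Monotonicity of both operators implies $\kappa>0$.

*Step 4: levels and shocks.* By (1) and Lemma 3,

$$
E_{t-1}r_t\,E_{t-1}w_t=-\operatorname{cov}_{t-1}(r_t,w_t)\le C.
$$

Along the histories of Step 3, the expected wedge therefore tends to zero in both structures. Since $p'=\kappa p$, we obtain $\bar w'=\kappa\bar w$, which proves the claim about expected wedges.

By (15), $n'=n$ on $\{r_t>0\}$. Along the same histories, the conditional probability of this event tends to one by Chebyshev's inequality. The conditional distributions of $n$ and $n'$ do not depend on the history, so they coincide. This proves (i).

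*Step 5: the identified set.* If a competing structure satisfies (5), then Proposition 3 and part (i) give $\Theta=B'(I-\lambda'\kappa M^{-1})$. So $B'$ belongs to (6).

Conversely, let $B'(I-\xi M^{-1})=\Theta$ with $\xi\ge0$. Choose $\kappa>\xi$, and set

$$
w'=\kappa w,\qquad M'=M/\kappa,\qquad\lambda'=\xi/\kappa,\qquad\Psi_0'=\Psi-\xi B'M^{-1}\psi.
$$

With the same shocks and the same $(y,r)$, this is a monotone structure that satisfies (5). ∎

### A.6 Proof of Proposition 5

The instrument $Z_t$ is known at date $t$ and $E_{t-1}Z_t=0$. So $E(Z_tx_{t+h})=E(Z_t(N_tx)_h)$ for any stationary $x$. Also, $E(Z_t\varepsilon_t)=E(\varphi_1\varepsilon_t)E\varphi_2=0$. Multiplying (3) by $Z_t$ and taking expectations gives (8).

Now let $b\in\ell^2$ be orthogonal to all the vectors $E(Z_tN_tr)$, and put $a=M^\top b$. By (2), the variable

$$
J:=E(\langle a,N_tw\rangle\mid\mathcal Z_t)
$$

is orthogonal to every instrument (7). It is also orthogonal to all functions of past values of $z$. Since $z_t$ is independent of its past, $J$ is a function of $z_t$ alone.

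Draw an independent copy of all shocks before date $t$, marked by tildes, and keep $\varepsilon_t$ fixed. This leaves $J$ unchanged. Let $\alpha:=E(\langle a,p_{t-1}\rangle\mid\mathcal Z_{t-1})$. Since $N_tw=W(X_{t-1}+n_t)-\bar w\iota-p_{t-1}$, we obtain

$$
\alpha-\tilde\alpha=E\Big(\big\langle a,W(X_{t-1}+n_t)-W(\tilde X_{t-1}+n_t)\big\rangle\,\Big|\,\mathcal Z_t,\tilde{\mathcal Z}_{t-1}\Big).
$$

The left side is independent of $z_t$. So, for every $s$,

$$
E|\alpha-\tilde\alpha|\le\|a\|\,E\Big(\big\|W(X_{t-1}+n_t)-W(\tilde X_{t-1}+n_t)\big\|\,\Big|\,z_t>s\Big).
$$

The norm inside the expectation is at most $L\|X_{t-1}-\tilde X_{t-1}\|$, which is integrable. For fixed values of all shocks other than $z_t$, it tends to zero as $z_t\to\infty$, by Lemmas 3 and 4. Those shocks are independent of $z_t$, so dominated convergence gives $\alpha=\tilde\alpha$ a.s.

Thus $\alpha$ is constant. Proposition 2 gives $a=0$, and Lemma 1(c) gives $b=0$. ∎
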